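# On the Robustness of the Price-Anticipating Kelly Mechanism Beyond Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the price-anticipating Kelly mechanism, a misbehaving user may bid only to hurt the benign users, paying up to $\theta$ for each unit of utility that they lose. Xu et al. bounded the effect on utility, net utility and revenue at the pure Nash equilibrium of a single-resource game with complete information. This paper studies the same question for coarse correlated equilibria (CCE), which contain the long-run outcomes of all no-regret learning.

First, for linear, logarithmic and concave power utilities and $\theta\ge2$, we prove that the Nash equilibrium is the only CCE, for any number of users. Every Nash bound, including the tight utility guarantee $1/(1+\theta)$, therefore holds under learning without loss. Second, the guarantee $1/(1+\theta)$ fails at some CCE with linear utilities for every $\theta\le1$. Third, we treat all $\theta$, all nondecreasing concave utilities, independent private information, and networks with routes of at most $L$ links. The price of anarchy of CCE is then $\Theta(L(1+\theta))$, and it is $(1+o(1))L\theta$ as $\theta\to\infty$. For correlated and Bayes–Nash equilibria it lies between $1+L\theta$ and $1+L+L\theta$.

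## I. Introduction

Communication networks and computing systems must divide scarce capacity among users who value it differently. The Kelly mechanism [2] collects a bid from each user and splits the capacity in proportion to the bids. When selfish users anticipate the effect of their own bids, the Nash equilibrium (NE) retains at least $3/4$ of the optimal utility [3].

Some users want to deny the resource to others, as in a denial-of-service attack. Vulimiri et al. [4] described such a user by a willingness factor $\theta$ and obtained the guarantee $\min\{3/4,1/(1+\theta)\}$. Xu et al. [1] refined this to finite populations. Their main theorem [1, Theorem 4] gives lower bounds, **B1**–**B6**, on six ratios of utility, net utility and revenue.

These bounds concern the pure NE. It is suggested in [1] that users who lack information may reach the NE through repeated play, but convergence is not proved. No-regret learning in general only leads to the larger set of coarse correlated equilibria. We therefore ask: *how much damage can the misbehaving user cause when the players are merely learning, or do not know each other's utilities?*

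Our results are as follows.

- **No loss under learning (Theorem 1).** Suppose that $d^\alpha U_i'(d)$ is nondecreasing for each benign utility $U_i$, where $1\le\alpha<2$, and that $\theta\ge1+1/(2-\alpha)$. Then the NE is the unique CCE. For all utility families listed in [1], $\theta\ge2$ suffices. In this range the six bounds for linear utilities hold at every CCE.
- **A condition on $\theta$ is necessary (Theorem 2).** With linear utilities, a CCE can violate **B1** for every $\theta\in[1/3,1]$, and **B5** for every $\theta\in(0,1]$.
- **All $\theta$, private utilities and networks (Theorem 3).** For nondecreasing concave utilities and routes of at most $L$ links, every CCE retains a fraction $1/(1+L(1+\sqrt\theta)^2)$ of the optimal utility. This also holds with independent private utilities. The order is optimal for all $L$ and $\theta$, and the leading constant is optimal as $\theta\to\infty$.

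Section II gives the model, Section III the results, Section IV related work and Section V the conclusion. Proofs are in the appendix.

## II. Model and Measures

### A. Basic Model

We use the game of [1], [4]. Users $1,\dots,N$ are benign and user $0$ is misbehaving. User $i$ pays a bid $x_i\ge0$ and receives the share $d_i=x_i/z$, where $z=\sum_{j=0}^Nx_j$. All shares are zero if $z=0$.

**Utility Model.** Each $U_i:[0,1]\to\mathbb R_+$ is continuous, nondecreasing and concave. For a willingness factor $\theta>0$, the payoffs are
$$V_i(x)=U_i(d_i)-x_i\quad(i\ge1),\qquad V_0(x)=-\theta\sum_{i=1}^NU_i(d_i)-x_0 .$$

Theorem 1 uses a bound on curvature.

*Assumption* $\mathbf P(\alpha)$: each $U_i$ has a positive continuous derivative on $(0,1]$, and $d^\alpha U_i'(d)$ is nondecreasing.

The assumption becomes weaker as $\alpha$ grows. The families in [1] are $vd$, $v\log(1+bd)$ and $vd^{1-a}/(1-a)$ with $0<a<1$. All satisfy $\mathbf P(1)$, and different users may belong to different families. The convexity condition in Assumption P of [1] says that $d^2U_i'(d)$ is strictly increasing.

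**Game Model.** We allow bids to be random and correlated.

**Definition 1** *(Coarse Correlated Equilibrium [5]).* A random bid profile $x$ with finite mean is a CCE if $\mathbb EV_i(x)\ge\mathbb EV_i(y,x_{-i})$ for all $i\in\{0,\dots,N\}$ and all fixed $y\ge0$.

Pure and mixed NE and correlated equilibria are all CCE.

### B. Performance Measures

The total utility, total net utility and revenue are
$$\mathcal U=\mathbb E\sum_{i=1}^NU_i(d_i),\qquad \mathcal V=\mathcal U-\mathbb E\sum_{i=1}^Nx_i,\qquad \mathcal W=\mathbb Ez .$$

We use the benchmarks of [1].

- $\mathcal U_{max}$ is the optimal total utility. It equals $\mathcal V_{max}$, the supremum of the total net utility.
- The subscript $nom$ refers to the NE of the game without user $0$, for $N\ge2$.
- For linear utilities $v_id$ with $\max_iv_i=1$, the largest NE revenue without user $0$ is $\mathcal W_{max}=(N-1)/N$.

The *price of anarchy* of a class of equilibria is the supremum of $\mathcal U_{max}/\mathcal U$ over that class.

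## III. Efficiency Loss of Benign Users

### A. Nash Equilibrium

We first rewrite the known NE conditions [1], [4] in terms of odds.

**Lemma 1** *(Nash Equilibrium).* Let $\theta\ge1$ and assume $\mathbf P(2)$. There is an NE $x^*$ with total bid $z^*>0$ and shares $e_0,\dots,e_N$ such that the odds $r_i=e_i/(1-e_i)$ satisfy
$$\sum_{i=1}^Nr_i=\frac1\theta,\qquad U_i'(e_i)=z^*(1+r_i)\ \text{ if }e_i>0,\qquad U_i'(0^+)\le z^*\ \text{ if }e_i=0. \tag{1}$$
Moreover, $e_0>1-1/\theta$.

**Proof:** See the appendix. ∎

### B. Lower Bounds under Learning

**Theorem 1** *(Lower Bounds at Every CCE).* Let $1\le\alpha<2$, assume $\mathbf P(\alpha)$, and let
$$\theta\ge1+\frac1{2-\alpha}.$$
Then, for every $N$, the only CCE is the point mass at $x^*$. In particular, every CCE satisfies the following bounds.

- **B1:** $\mathcal U/\mathcal U_{max}\ge1/(1+\theta)$.
- **B2:** $\mathcal U/\mathcal U_{nom}\ge1/(1+\theta)$, if $N\ge2$.
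- **B3:** $\displaystyle\frac{\mathcal V}{\mathcal V_{max}}\ge\min\Big\{\frac{\sum_i r_i^2/(1+r_i)}{1+\max_ir_i}:\ r\in\mathbb R_+^N,\ \sum_ir_i=\frac1\theta\Big\}$.

For linear utilities with $\max_iv_i=1$ and $N\ge2$, every CCE also satisfies the following.

- **B4:** $\mathcal V/\mathcal V_{nom}\ge1/(1+\theta)^2$.
- **B5:** $\mathcal W/\mathcal W_{max}\ge\theta N/\big((1+\theta)(N-1)\big)$.
- **B6:** $\mathcal W/\mathcal W_{nom}\ge\theta N^2/\big((1+\theta N)(N-1)\big)$.

**Proof:** See the appendix. ∎

The proof also gives a rate of convergence that applies to any learning algorithms.

**Corollary 1** *(Convergence).* Under the assumptions of Theorem 1, let the game be repeated with bids in an interval $[0,B]$ that contains every $x_i^*$. Suppose that after $T$ rounds each player's total payoff is at most $\rho_T\ge0$ below that of his best fixed bid in $[0,B]$. Then
$$\frac1T\sum_{t=1}^T\|x(t)-x^*\|^2\le C\,\frac{\rho_T}{T},$$
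where $C$ depends only on the game and on $B$.

**Proof:** See the appendix. ∎

The condition on $\theta$ cannot be dropped.

**Theorem 2** *(Failure for a Weak Misbehaving User).* For every $\theta\in(0,1]$ and $N\ge2$, there are linear utilities with $\max_iv_i=1$ and a CCE supported on three profiles such that
$$\frac{\mathcal U}{\mathcal U_{max}}<\frac1{1+\theta}\qquad\text{and}\qquad\frac{\mathcal W}{\mathcal W_{max}}<\frac{\theta N}{(1+\theta)(N-1)}.$$

**Proof:** See the appendix. ∎

We make two observations.

(1) *A strong attack makes learning predictable.* For the standard utility families and $\theta\ge2$, all no-regret algorithms produce the same long-run utility, net utility and revenue. Upper bounds valid at the NE carry over as well.

(2) *A weak attack can do more harm than the NE predicts.* For $\theta\ge1/3$ the Nash bound **B1** equals $1/(1+\theta)$. Theorem 2 shows that it does not extend to CCE anywhere on $[1/3,1]$.

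*Remark 1 (Linearity in B4).* Theorem 6 of [1] asserts that **B4** extends to all utilities satisfying Assumption P. This is false even at the NE. Let $\theta>1$ and $c=1/(1+N\theta)$. Give each of $N\ge2$ users the utility equal to $d$ on $[0,c]$ and to $c+c\ln(d/c)$ on $[c,1]$. It satisfies both Assumption P and $\mathbf P(1)$.

By (1), each user has share $c$ under attack and $z^*=1-c$, so $\mathcal V=Nc^2$. Without user $0$, the shares are $1/N$ and the total bid is $c(N-1)$, so $\mathcal V_{nom}>Nc\ln\theta$. Thus $\mathcal V/\mathcal V_{nom}<c/\ln\theta$, which tends to $0$ as $N\to\infty$.

*Remark 2 (Idea of the Proof).* With one benign user the game is strategically zero-sum, and adding the regrets with weights $1$ and $\theta$ suffices. With several benign users this sum has no fixed sign, because one user can take over part of another's bid. We correct the weight of user $i$ by a term proportional to $r_i$. The corrected sum splits into one scalar inequality per user, so the threshold does not depend on $N$.

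### C. General Utility Functions, Incomplete Information and Networks

We now drop $\mathbf P(\alpha)$ and allow finitely many links. As in [3], every player bids separately on each link and pays the sum of his bids. Each link is divided proportionally.

The utility $U_i$ is a continuous, nonnegative, nondecreasing, concave function of user $i$'s shares on at most $L$ links, called his route. An example is a concave function of the bottleneck rate. User $0$ may bid on all links. The basic model is a special case with $L=1$.

Each $U_i$ may also be random and private, with finitely many possible values. Then $\mathcal U_{max}$ denotes the expected optimum.

**Definition 2** *(Bayesian CCE).* A joint distribution of utilities and finite-mean bids is a Bayesian CCE if the following hold.

- For each $i\ge1$, the opposing bids $x_{-i}$ are independent of $U_i$.
- No benign user, knowing $U_i$, gains by switching to a fixed bid vector.
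- User $0$ does not gain by switching to a fixed bid vector.

With deterministic utilities this is a CCE. The definition also covers every mixed Bayes–Nash equilibrium in which the utilities are independent and user $0$ knows only their distributions. We use the term Bayes–Nash equilibrium in this sense.

**Theorem 3** *(General Bounds).* Let $\theta>0$ and $L\ge1$.

1. Every Bayesian CCE satisfies
$$\frac{\mathcal U}{\mathcal U_{max}}\ge\frac1{1+L(1+\sqrt\theta)^2}.$$
2. Every Bayes–Nash equilibrium, and every correlated equilibrium under complete information, satisfies
$$\frac{\mathcal U}{\mathcal U_{max}}\ge\frac1{1+L(1+\theta)}.$$
3. Under complete information, some instance has a mixed NE with $\mathcal U/\mathcal U_{max}=1/(1+L\theta)$, and some instance has a CCE with $\mathcal U/\mathcal U_{max}\le13/(L(1+\theta))$.

**Proof:** See the appendix. ∎

(1) *Private information costs little on one link.* For $L=1$ the Bayes–Nash price of anarchy lies in $[1+\theta,2+\theta]$. No differentiability is needed, and the payoff of user $0$ need not be concave.

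(2) *Long routes multiply the strength of the attack.* A user must defend his whole route, while the attacker needs only one random link. The price of anarchy of CCE lies between $L(1+\theta)/13$ and $3L(1+\theta)$. Its ratio to $L\theta$ tends to $1$ as $\theta\to\infty$, uniformly in $L$.

## IV. Related Work

*Misbehaving Users:* The closest works are [1] and [4]. The attacker model and the Nash guarantee $1/(1+\theta)$ are from [4], which also studies congestion pricing against attackers who control their routes. The six ratios and their finite-population Nash bounds are from [1]. Malicious players in congestion games are studied in [13].

*Learning in Proportional Allocation:* Even-Dar, Mansour and Nadav [6] used weighted sums of regrets to analyze no-regret play in socially concave games, including the Kelly game with linear utilities and no attacker. Our proof of Theorem 1 follows this general method, with different weights and inequalities. Ben Mazziane et al. [7] prove convergence of particular algorithms, mainly for logarithmic utilities and again without an attacker. Sandomirskiy and Wincelberg [8] study uniqueness of CCE and establish it for two-player Tullock contests.

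*Efficiency Beyond Pure Equilibria:* For one resource without an attacker, Syrgkanis and Tardos [9] proved the guarantee $2-\sqrt3$. Caragiannis and Voudouris [10] raised it to $1/2$ for CCE and Bayes–Nash equilibria. Theorem 3 recovers $1/2$ for $L=1$ as $\theta\to0$, and its first step adapts their deviation. Christodoulou, Sgouritsa and Tang [11] showed that the Bayesian price of anarchy is unbounded for concave utilities over many resources. Deviating to an independent copy of the prices is an idea of Feldman et al. [12], which we apply to the attacker.

*Brief Summary:* The bounds in [1] need a pure NE, and the results in [6]–[11] on proportional allocation have no attacker. We are not aware of earlier bounds for CCE or Bayes–Nash equilibria of the Kelly mechanism with a misbehaving user.

## V. Conclusion

For the standard utility families and $\theta\ge2$, the Nash guarantees of the Kelly mechanism hold unchanged under arbitrary no-regret learning. For $\theta\le1$ some of them fail at coarse correlated equilibria. With general concave utilities, independent private information and routes of at most $L$ links, the price of anarchy of Bayesian CCE is $\Theta(L(1+\theta))$.

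We have not settled the range $1<\theta<2$ or the endpoint $\alpha=2$ in Theorem 1. The exact constants in Theorem 3 for finite $\theta$ also remain open.

## References

[1] Y. Xu, Z. Xiao, T. Ni, J. H. Wang, X. Wang and E. Altman, "On the robustness of price-anticipating Kelly mechanism," arXiv:1602.01930.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[3] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Mathematics of Operations Research*, vol. 29, 2004.

[4] A. Vulimiri, G. A. Agha, P. B. Godfrey and K. Lakshminarayanan, "How well can congestion pricing neutralize denial of service attacks?" *ACM SIGMETRICS*, 2012.

[5] H. Moulin and J.-P. Vial, "Strategically zero-sum games," *International Journal of Game Theory*, vol. 7, 1978.

[6] E. Even-Dar, Y. Mansour and U. Nadav, "On the convergence of regret minimization dynamics in concave games," *ACM STOC*, 2009.

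[7] Y. Ben Mazziane, C.-M. Mboulou Moutoubi, E. Altman and F. De Pellegrini, "Learning in proportional allocation auctions games," arXiv:2603.25303.

[8] F. Sandomirskiy and B. Wincelberg, "Delegation in strategic environments and equilibrium uniqueness," arXiv:2602.21470.

[9] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *ACM STOC*, 2013.

[10] I. Caragiannis and A. A. Voudouris, "Welfare guarantees for proportional allocations," arXiv:1402.3447.

[11] G. Christodoulou, A. Sgouritsa and B. Tang, "On the efficiency of the proportional allocation mechanism for divisible resources," arXiv:1507.07011.

[12] M. Feldman, H. Fu, N. Gravin and B. Lucier, "Simultaneous auctions are (almost) efficient," *ACM STOC*, 2013.

[13] M. Babaioff, R. Kleinberg and C. H. Papadimitriou, "Congestion games with malicious players," *ACM EC*, 2007.

## Appendix: Proofs

Unless stated otherwise, sums over $i$ run over the benign users.

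### Proof of Lemma 1

For $\zeta>0$, let $e_i(\zeta)$ be the root of $(1-d)U_i'(d)=\zeta$ in $(0,1)$, or $0$ if $U_i'(0^+)\le\zeta$. This function is continuous. It tends to $1$ as $\zeta\to0$ and to $0$ as $\zeta\to\infty$. Hence (1) holds for some $\zeta=z^*$. Since $\sum_ie_i<\sum_ir_i=1/\theta$, we have $e_0:=1-\sum_ie_i>1-1/\theta\ge0$.

Put $x^*=z^*(e_0,\dots,e_N)$. Every player faces a positive opposing bid, and his payoff is concave in his own bid. For user $0$ this follows from $\mathbf P(2)$. At $x^*$,
$$\frac{\partial V_i}{\partial x_i}=\frac{(1-e_i)U_i'(e_i)}{z^*}-1,\qquad\frac{\partial V_0}{\partial x_0}=\theta\sum_ir_i-1 .$$
By (1), every bid is a best response. ∎

### Proof of Theorem 1

Divide all utilities and bids by $z^*$, so that $z^*=1$ and $x_i^*=e_i$. Put $K=\theta-1$ and $p_i=\theta r_i$. Since $\theta\ge2$,
$$K\ge1,\qquad 2-\alpha\ge\frac1K,\qquad\sum_ip_i=1,\qquad r_i\le\frac12,\qquad e_i\le\frac13\ \ (i\ge1),\qquad e_0>\frac12 .$$
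Call a benign user *active* if $e_i>0$. For any profile $x$, define
$$g_i=V_i(x)-V_i(e_i,x_{-i}),\qquad\delta_i=x_i-e_i,\qquad s_i=z-\delta_i,\qquad w=s_0=1+\sum_i\delta_i .$$
Thus $s_i$ is the total bid after player $i$ switches to his NE bid. We show that
$$\Psi(x):=2Kg_0+\sum_i(2K\theta+p_i)g_i<0\qquad\text{for all }x\ne x^*. \tag{2}$$
A CCE has $\mathbb Eg_i\ge0$ for every player, and $\Psi(x^*)=0$. So (2) forces $x=x^*$ almost surely.

*Step 1: Bounding the utilities.* Concavity, (1) and the identity $(1+r_i)e_i=r_i$ give, for every benign user,
$$U_i(d)\le U_i(e_i)-r_i+(1+r_i)d . \tag{3}$$
Let $\chi(s)=(s-1)^2/\max\{1,s\}$. We claim that, for an active user and $s\ge e_i$,
$$U_i(e_i/s)\ge U_i(e_i)-r_i(s-1)+\frac{r_i}{2K}\chi(s). \tag{4}$$

Let $h(s)=U_i(e_i/s)+r_is$. By $\mathbf P(\alpha)$, we have $h'(s)\ge r_i(1-s^{\alpha-2})$ for $s\ge1$, and the reverse inequality for $s\le1$. Hence
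$$h(s)-h(1)\ge r_i\phi(s),\qquad\text{where }\ \phi(s)=\int_1^s(1-t^{\alpha-2})\,dt .$$
Both $\phi$ and $\chi$ vanish at $1$ together with their derivatives. Also
$$\phi''(s)=(2-\alpha)s^{\alpha-3}\ge\frac{\min\{1,s^{-3}\}}K=\frac{\chi''(s)}{2K}.$$
Thus $\phi\ge\chi/(2K)$, which proves (4).

*Step 2: Separating the users.* The realized utilities cancel in the sum
$$g_0+\theta\sum_ig_i=\theta\sum_i\big[U_i(x_i/w)-U_i(e_i/s_i)\big]-(z-w)-\theta(w-1),$$
where $e_i/s_i$ is read as $0$ for inactive users. With $m=\sum_ip_i\delta_i$ we have
$$\theta\sum_i(1+r_i)x_i=1+\theta(w-1)+m,\qquad\sum_ip_i(s_i-1)=z-1-m .$$
Substituting (3) and (4) gives
$$g_0+\theta\sum_ig_i\le\frac{(1-w)\big(m-K(1-w)\big)}w-\frac1{2K}\sum_ip_i\chi(s_i).$$
Put $\tau=K(1-w)$ and $Q_i=2\tau(\delta_i-\tau)/w$. Multiplying by $2K$ and adding $\sum_ip_ig_i$ yields
$$\Psi(x)\le\sum_{i\text{ active}}p_i\big[Q_i+g_i-\chi(s_i)\big]. \tag{5}$$

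*Step 3: Estimates for one active user.* Drop the index $i$ and put $\sigma=s-1$, so that $z=1+\sigma+\delta$. We use five facts.

(a) *$zg\le(\sigma+\delta)(r\sigma-\delta)$.* For $z>0$, inequalities (3) and (4) give $g\le-r+(r+(1+r)\delta)/z+r\sigma-\delta$. Multiplying by $z$ gives the claim. For $z=0$ we have $\delta=-e$ and $\sigma=e-1$, so both sides vanish.

(b) *If $\delta\le0$, then $g\le-\delta$.* A lower bid cannot increase the user's share.

(c) *If $\delta>0\ge\sigma$, then $g\le\delta/z-\delta$.* The two shares compared in $g$ satisfy $(e+\delta)/z\ge e/s\ge e$. Between them, the slope of $U$ is at most $1+r=1/(1-e)$. Their difference is $\delta(1-e/s)/z\le\delta(1-e)/z$.

(d) *If $\delta\le0$, then $Q\le\delta^2/2$.* We always have $Q\le\delta^2/(2w)$. If $Q>0$, then $\tau<0$, so $w>1$.

(e) *If $\delta>0$ and $Q>0$, then $\delta<1/2$, $w>\max\{1-\delta,\frac12+\delta\}\ge\frac34$ and $Q\le\delta^2/(2w)$.* Indeed $0<\tau<\delta$, and $K\ge1$ gives $1-\delta<w<1$. Moreover $w\ge e_0+e+\delta>\frac12+\delta$.

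*Step 4: Proving $Q+g<\chi(s)$ whenever $(\delta,\sigma)\ne(0,0)$.* When $\delta\le0$, we write $n=-\delta\in[0,1/3]$.

*Case 1: $\delta\le0$ and $\sigma<0$.* Put $a=-\sigma$. Then $z=1-a-n\in[0,1)$ and $\chi(s)=a^2$. Fact (a) reads $zg\le(a+n)(ra-n)$.

Suppose $n\le ra$. By (b), $(1-z)g\le(a+n)n$. Adding the two inequalities gives $g\le ra(a+n)\le3a^2/4$. By (d), $Q\le a^2/8$.

Suppose $n>ra$. Then $g<0$, so $g\le zg\le a^2/2-n^2$. By (d), $Q\le n^2/2$.

In both situations,
$$Q+g\le\tfrac78\chi(s). \tag{6}$$

*Case 2: $\delta\le0$ and $\sigma\ge0$.* Fact (a) reads $zg\le(\sigma-n)(r\sigma+n)$.

If $\sigma\le n$, then $0<z\le1$ and $g\le zg\le(\sigma-n)n$. Thus $Q+g\le\sigma^2/2-(n-\sigma)^2/2$. Since $s\le4/3$, we have $\chi(s)\ge3\sigma^2/4$, and the strict inequality follows unless $\sigma=n=0$.

If $\sigma>n$, then $z>1$ and
$$z(Q+g)\le\frac{zn^2}2+(\sigma-n)\Big(\frac\sigma2+n\Big)=\frac{\sigma^2}2+\frac{n(\sigma-n)(1+n)}2\le\frac{2\sigma^2}3 .$$
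Since $s=z+n\le4z/3$, we get $Q+g\le\frac89\chi(s)$.

*Case 3: $\delta>0$ and $\sigma>0$.* By (a), $zg\le\sigma^2/2-\sigma\delta/2-\delta^2$. By (e), $Q\le\delta^2/(1+2\delta)$, which is also trivially true if $Q\le0$. So $zQ\le\delta^2+\sigma\delta/2$. As $z>s$, we get $Q+g\le\sigma^2/(2z)<\chi(s)$.

*Case 4: $\delta>0$ and $\sigma\le0$.* Put $\Delta=z-1\le\delta$. Then $\chi(s)=(\delta-\Delta)^2$, and (c) gives $-g\ge\delta\Delta/z=\delta\Delta-\delta\Delta^2/z$. Therefore
$$\chi(s)-g\ge\delta^2-\delta\Delta+(1-\delta/z)\Delta^2. \tag{7}$$
The right side is positive, because $z>\delta$ and $\Delta\le\delta$. We may thus assume $Q>0$ and use (e).

If $\Delta\le0$, the right side of (7) is at least $\delta^2$, while $Q\le2\delta^2/3$.

If $\Delta>0$, it is at least
$$\delta^2-\delta\Delta+(1-\delta)\Delta^2\ge\delta^2\Big(1-\frac1{4(1-\delta)}\Big).$$
It remains to check that $\frac1{2w}+\frac1{4(1-\delta)}<1$. For $\delta\le1/4$, the left side is less than $\frac3{4(1-\delta)}\le1$. For $1/4\le\delta\le1/2$, it is less than $\frac1{1+2\delta}+\frac1{4(1-\delta)}$. This function is convex and equals $1$ at both endpoints, so it is at most $1$.

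*Step 5: Uniqueness.* If $\delta_i=0$ and $s_i=1$, the $i$th bracket in (5) equals $-2\tau^2/w$. Hence all brackets are nonpositive. They all vanish only if $w=1$ and $\delta_i=0$, $s_i=1$ for every active user. In that case $z=1$ and $\delta_0=z-w=0$. The bids of the inactive users sum to $w-1=0$. So $x=x^*$, which proves (2).

*Step 6: The six bounds.* It remains to evaluate the ratios at $x^*$. We use the linearization of [3]. Let $b=\sum_i(U_i(e_i)-r_i)$, which is nonnegative by (3) at $d=0$. By (1) and (3),
$$\mathcal U=b+\frac1\theta,\qquad\mathcal V=b+\sum_i\frac{r_i^2}{1+r_i},\qquad\mathcal U_{max}\le b+1+\max_ir_i\le b+1+\frac1\theta .$$
These give **B1** and **B3**. Since $\mathcal U_{nom}\le\mathcal U_{max}$, they also give **B2**. For linear utilities, the stated inequalities **B4**–**B6** hold at the NE by [1, Theorem 4]. ∎

### Proof of Corollary 1

Keep the notation and normalization above. Summing (2) over the rounds gives
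$$\sum_t\Psi(x(t))\ge-(2K+2KN\theta+1)\rho_T .$$
It therefore suffices to show that on any bounded set of profiles, $\Psi(x)\le-c\|x-x^*\|^2$ for some $c>0$.

Near $x^*$, fact (a) bounds each bracket in (5) by
$$-2(\tau-\delta/2)^2-\delta^2/2-(1-r)(\sigma^2+\sigma\delta)+O(\|x-x^*\|^3).$$
The quadratic form is negative definite in $(\tau,\delta,\sigma)$. For an active user $i$ we have $\delta_0=\sigma_i+\delta_i+\tau/K$. The inactive bids are nonnegative and sum to $-\tau/K-\sum_{i\text{ active}}\delta_i$. Thus $\|x-x^*\|$ is at most a constant times $|\tau|+\sum_{i\text{ active}}(|\delta_i|+|\sigma_i|)$. This gives the estimate near $x^*$.

If $z$ is smaller than every active $e_i$, then all active users are in Case 1 with $s_i<2/3$. By (5) and (6), $\Psi\le-1/72$ there.

The remaining profiles lie in a compact set on which $\Psi$ is continuous and negative. ∎

### Proof of Theorem 2

We work with $v_1=1+1/\theta$ and rescale at the end. Put $e_0=\theta/(1+\theta)$, $e_1=1/(1+\theta)$ and $e_2=0$. Then $v_1=1/e_0$ and $e_0\le e_1$. Start with $N=2$ and $v_2=1$. The first-order conditions show that $(e_0,e_1,0)$ is an NE.

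Define $g_i$, $\delta_1$, $s=s_1$ and $w$ as in the proof of Theorem 1, and put $u=((1+\theta)x_1+\theta x_2)/z$. Direct calculation gives
$$g_0=\frac{(w-z)(w-u)}w,\qquad g_1=\delta_1\Big(\frac{s-e_1}{e_0zs}-1\Big),\qquad g_2=x_2\Big(\frac1z-1\Big).$$

*Step 1: A distribution under which all three $g_i$ have positive mean.* For $s<1$,
$$s-e_1-e_0s^2=(1-s)(e_0s-e_1)<0 .$$
Hence $g_1>0$ at a profile $x^A=(e_0/2,x_1,0)$ with $x_1$ slightly below $e_1$. Fix such a profile.

Let $b=e_0/2$ and $x^B=(b+\eta/2,\ e_1-\eta,\ b)$ for small $\eta>0$. At $x^B$ we have $z=1-\eta/2$, $s=1+\eta/2$ and $w=1+b-\eta$. Therefore
$$g_1=O(\eta^2),\qquad g_2=\frac{b\eta}2+O(\eta^2),\qquad w-u=(1-\theta)b+\Big(\theta-\frac{1+\theta b}2\Big)\eta+O(\eta^2).$$
For $\theta<1$ the last expression has a positive limit. For $\theta=1$ it equals $(1-b)\eta/2+O(\eta^2)$. Since $w-z\to b$, both $g_0$ and $g_2$ are at least a positive constant times $\eta$.

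Let $\nu$ put mass $\eta^{3/2}$ on $x^A$ and the rest on $x^B$. For small $\eta$, we get $\mathbb E_\nu g_i>0$ for $i=0,1,2$. Fix $\eta$, and lower $v_2$ slightly below $1$ so that these inequalities persist. Let $\gamma>0$ be the smallest of the three means. Any further users have valuation $v_2$ and always bid zero.

*Step 2: The equilibrium.* For small $\varepsilon>0$, draw $x$ from $\nu$ with probability $\varepsilon^{3/2}$. Otherwise play $x^\varepsilon=(e_0,e_1-\varepsilon,0)$. Every player faces a positive opposing bid in all three profiles. Let $F_i(y)=\mathbb EV_i(y,x_{-i})$.

For $i\in\{0,1\}$ we have $g_i(x^\varepsilon)=O(\varepsilon^2)$, so
$$\mathbb EV_i(x)\ge F_i(e_i)+\gamma\varepsilon^{3/2}-O(\varepsilon^2).$$
The function $F_i$ is concave and $F_i'(e_i)=O(\varepsilon)$. On a fixed neighborhood of $e_i$, its second derivative is below a negative constant independent of $\varepsilon$. Hence $\sup_yF_i(y)\le F_i(e_i)+O(\varepsilon^2)$. For small $\varepsilon$, neither player gains by deviating.

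For $j\ge2$ we have $\mathbb EV_j(x)\ge0$, while
$$F_j(y)\le y\Big(v_2\,\mathbb E\frac1{z-x_j}-1\Big)\le0$$
for small $\varepsilon$, because the expectation tends to $1$. So $x$ is a CCE.

*Step 3: The measures.* We have $\mathcal U_{max}=v_1$ and
$$\frac{\mathcal U}{v_1}=e_1-e_0\varepsilon+O(\varepsilon^{3/2})<\frac1{1+\theta},\qquad\frac{\mathcal W}{v_1}=e_0(1-\varepsilon)+O(\varepsilon^{3/2})<\frac\theta{1+\theta}.$$
Dividing all valuations and bids by $v_1$ completes the proof. ∎

### Proof of Theorem 3

On link $l$, let $z_l$ be the total bid and $X_l$ the total benign bid, and put $z_{-i,l}=z_l-x_{il}$. Let $\mathcal X=\mathbb E\sum_lX_l$. Then $\mathcal U=\mathcal V+\mathcal X$, and user $0$ pays $\mathcal W-\mathcal X$ in expectation.

*Step 1: Net utility against revenue.* We show that every Bayesian CCE satisfies
$$\mathcal V\ge\frac\lambda{1+\lambda}\,\mathcal U_{max}-\lambda L\mathcal W\qquad\text{for all }\lambda>0. \tag{8}$$
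Let $(o_i)$ be an optimal allocation for the realized utilities, and let $\bar o_i=\mathbb E[o_i\mid U_i]$. Fix $\varepsilon>0$ and put $c_l=\lambda L(\mathbb Ez_l+\varepsilon)$.

Let user $i$ deviate to the bid $c_l\bar o_{il}$ on each link of his route. Put $\xi=\sum_lz_{-i,l}/c_l$, summed over that route. Since $\bar o_{il}\le1$, his share of each such link is at least $\bar o_{il}/(1+\xi)$. By monotonicity, concavity and nonnegativity, his utility is at least $U_i(\bar o_i)/(1+\xi)$.

Because $x_{-i}$ is independent of $U_i$, we have $\mathbb E[\xi\mid U_i]\le1/\lambda$. Applying Jensen's inequality to $1/(1+\xi)$ and to $U_i$ gives
$$\mathbb EV_i(x)\ge\frac\lambda{1+\lambda}\mathbb EU_i(o_i)-\sum_lc_l\,\mathbb Eo_{il}.$$
Sum over $i$, use $\sum_io_{il}\le1$, and let $\varepsilon\to0$. This proves (8).

Taking $\lambda=1/(L\kappa)$ in (8) shows that
$$\mathcal W\le\kappa\mathcal X\quad\Longrightarrow\quad\mathcal U\ge\frac{\mathcal U_{max}}{1+L\kappa}. \tag{9}$$

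*Step 2: Proof of item 1.* Fix $t\in(0,1)$. Let $x'$ be a copy of the bid profile, independent of the utilities and of $x$. Let user $0$ deviate to the bids $tz_l'$. This is a mixture of fixed deviations, with expected cost $t\mathcal W$. Let $\mathcal U'$ be the resulting expected total utility.

If $x_{il}>0$, user $i$ now receives
$$\frac{x_{il}}{X_l+tz'_l}\le\frac{x_{il}/t}{x_{il}/t+z'_{-i,l}} .$$
The right side is his share when he bids $x_i/t$ against $x'_{-i}$. If $x_{il}=0$, both shares are zero.

Given $(U_i,x_i)$, the vector $x'_{-i}$ has the same law as $x_{-i}$ given $U_i$. Thus bidding $x_i/t$ against $x'_{-i}$ is a mixture of deviations allowed by Definition 2, and its expected payoff is at most $\mathbb EV_i(x)$. Summing over $i$ and using monotonicity gives $\mathcal U'-\mathcal X/t\le\mathcal V$, that is,
$$\mathcal U'-\mathcal U\le\frac{1-t}t\,\mathcal X. \tag{10}$$

User $0$ does not gain from his deviation, so $\mathcal W-\mathcal X-t\mathcal W\le\theta(\mathcal U'-\mathcal U)$. Together with (10), this gives
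$$\mathcal W\le\Big(\frac1{1-t}+\frac\theta t\Big)\mathcal X .$$
At $t=\sqrt\theta/(1+\sqrt\theta)$ the factor equals $(1+\sqrt\theta)^2$. Now apply (9).

*Step 3: Proof of item 2.* These equilibria are Bayesian CCE in which, in addition, no player gains by multiplying his own bids by a constant. Let user $0$ multiply his bids by $t\in(0,1)$, and let $\mathcal U'$ be the resulting expected total utility. For $x_{il}>0$,
$$\frac{x_{il}}{X_l+tx_{0l}}\le\frac{x_{il}/t}{x_{il}/t+z_{-i,l}} .$$
The right side is the share of user $i$ when he alone multiplies his bids by $1/t$. So (10) holds again.

The condition for user $0$ is now $(1-t)(\mathcal W-\mathcal X)\le\theta(\mathcal U'-\mathcal U)$. Hence $\mathcal W-\mathcal X\le\theta\mathcal X/t$. Letting $t\to1$ gives $\mathcal W\le(1+\theta)\mathcal X$, and (9) applies.

*Step 4: The mixed NE in item 3.* Take $L$ links and one benign user with utility $\min_ld_l$. He bids $a=\theta/(1+L\theta)^2$ on every link. User $0$ bids $L\theta a$ on one uniformly random link.

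The benign payoff from a bid vector $y$ is at most
$$\sum_l\Big(\frac1L\cdot\frac{y_l}{y_l+L\theta a}-y_l\Big),$$
with equality when all $y_l>0$. Each term is concave and is maximized at $y_l=a$.

The payoff of user $0$ from $y$ is $-\theta a/(a+\max_ly_l)-\sum_ly_l$. It is maximized by bidding $\sqrt{\theta a}-a=L\theta a$ on any one link. So this is a mixed NE, with $\mathcal U=1/(1+L\theta)$ and $\mathcal U_{max}=1$.

*Step 5: The CCE in item 3.* If $\theta\ge1/10$ or $L\le11$, then $1+L\theta\ge L(1+\theta)/13$, and Step 4 suffices. So let $\theta<1/10$ and $L\ge12$, and put $H=(L-1)/10$.

Each of $L$ links has two local users with utility $\min\{2d,1\}$. One further user has utility $2LH\min_ld_l$. Draw a link $J$ uniformly and, independently, a number $\beta$ uniformly from $\{1/10,1/2\}$. The local users bid $H$ if their link is $J$, and $\beta$ otherwise. The remaining two players bid zero. We check all deviations.

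- A local user obtains utility $1$ and pays $0.4(1-1/L)$ on average. With a fixed bid $y$, his expected payment plus his expected shortfall from utility $1$ is at least
$$\Big(1-\frac1L\Big)\Big(y+\frac12-\frac y{y+1/2}\Big)\ge\Big(1-\frac1L\Big)(\sqrt2-1).$$
Since $\sqrt2-1>0.4$, he does not gain.
- With bids $y$, the user with the long route obtains expected utility at most $2LH\cdot\mathbb E[y_J/(2H)]=\sum_ly_l$. This does not exceed his payment.
- The total bid on each link is at least $1/5$. A bid $y_l$ by user $0$ therefore destroys at most $10y_l$ units of utility, which is unprofitable for $\theta<1/10$.

This is a CCE with $\mathcal U=2L$ and $\mathcal U_{max}\ge2LH$. Hence
$$\frac{\mathcal U_{max}}{\mathcal U}\ge\frac{L-1}{10}\ge\frac L{11}\ge\frac{L(1+\theta)}{13}. \qquad ∎$$
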